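# A Temporal-Difference Algorithm Obeying an Exact Law of the Iterated Logarithm with Infinitely Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** A blocked, preconditioned and averaged form of TD(λ) is introduced, and its almost sure rate of convergence is determined for features in any separable Hilbert space. The cost and features are assumed bounded, the chain geometrically mixing in $L^2$ and in total variation, and the projected Bellman equation solvable. No excitation or eigenvalue decay condition is imposed. Every $L^2$-continuous linear functional of the error is shown to obey the law of the iterated logarithm, with an explicit constant. For $\lambda=0$, dense features representing the cost-to-go function exactly, and a Doeblin chain with nondegenerate noise, this constant is locally optimal among all estimators. Classical TD(0) with Robbins–Monro step sizes can fail to attain the rate, however its iterates are averaged. The results are applied to a saturated random coefficient autoregression and to M/G/1 queues.

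## 1. INTRODUCTION

Temporal-difference learning estimates the cost-to-go function of a Markov chain from one trajectory (Sutton, 1988; Tsitsiklis and Van Roy, 1997). Tadić (2002) showed that, with $d$ features and step sizes of order $\gamma/n$, the error is almost surely $O(n^{-1/2}(\log\log n)^{1/2})$. He noted that $d$ does not appear in his constant, and suggested that the rate cannot be improved.

The dimension nevertheless enters that result through its persistent excitation condition. For features of norm at most one, taking traces in this condition gives $\gamma>d/2$. The constant grows with $\gamma$, and it contains the reciprocal of an eigenvalue which is $O(1/d)$. Two questions therefore remain. Does the law of the iterated logarithm survive when $d=\infty$? Is it then the best that any algorithm can achieve?

This paper gives affirmative answers for a modified algorithm. With bounded cost and features, geometric mixing and a solvable projected Bellman equation, an exact law holds in every direction of $L^2$ (Theorem 1). The algorithm needs no knowledge of the direction, the mixing rate or the feature covariance. Under further assumptions, including $\lambda=0$ and Doeblin's condition, its constant is locally optimal (Theorem 3). Some change of the classical algorithm is necessary (Theorem 4).

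## 2. MAIN RESULTS

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain on a Borel subset of $R^{d'}$, with kernel $P$ and invariant probability measure $\pi$. Let $H$ be a separable real Hilbert space, $\phi$ a measurable $H$-valued feature map, and $c$ a measurable cost. Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and put

$$J_*(x)=E\Big(\sum_{n\ge0}\alpha^nc(X_n,X_{n+1})\,\Big|\,X_0=x\Big),$$

$$\psi_t=\phi(X_t)-\alpha\phi(X_{t+1}),\qquad d_t(\theta)=c(X_t,X_{t+1})-\langle\psi_t,\theta\rangle .$$

The algorithm consists of runs. A *run of length $N$ and gain $\gamma\in(0,1]$* uses the parameters

$$\ell=\lceil\log N\rceil,\quad g=\ell^2,\quad m=\ell^3,\quad \varepsilon=m^{-4},\quad L=2g\ell^2\varepsilon^{-2}.$$

Its $N$ consecutive times contain a pilot interval $\Lambda$ of length $L$, followed by as many blocks $\Lambda_0,\dots,\Lambda_{M-1}$ of length $m$ as fit (possibly none). Each of these intervals is preceded by $2g$ times at which no update is made. Let

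$$e_t=\sum_{s=0}^{g-1}(\alpha\lambda)^s\phi(X_{t-s}).$$

Let $\hat\Sigma$, $\hat A$ and $\hat b$ be the averages over $t\in\Lambda$ of $\phi(X_t)\otimes\phi(X_t)$, $e_t\otimes\psi_t$ and $c(X_t,X_{t+1})e_t$, where $(u\otimes y)\theta=\langle y,\theta\rangle u$. The run is defined by

$$K=\gamma(I+\hat\Sigma/\varepsilon)^{-1},\qquad \theta_0=(\hat A+\varepsilon I)^{-1}\hat b,\tag{1}$$

$$\theta_{j+1}=\theta_j+K\sum_{t\in\Lambda_j}d_t(\theta_j)e_t,\qquad 0\le j<M,\tag{2}$$

with $\theta_0=0$ if $\hat A+\varepsilon I$ is not invertible.

The full algorithm performs consecutive runs of length $2^k$ and gain $1/\log k$, $k=3,4,\dots$. Its output $\bar\theta_n$ is the average of the $\theta_j$ over all blocks completed by time $n$, weighted by block length. Let $J_n=\langle\bar\theta_n,\phi(\cdot)\rangle$. The operators $\hat\Sigma$ and $\hat A$ have rank at most $L$. Hence, if $H=R^d$, the memory and the average work per transition are $d(\log n)^{O(1)}$.

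The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are used for both $H$ and $L^2(\pi)$, and $\|\cdot\|$ also denotes operator norms. Let $\Pi f=\int f\,d\pi$. Define $\Phi:H\to L^2(\pi)$ by $\Phi\theta=\langle\theta,\phi(\cdot)\rangle$, let $V$ be the closure of $\Phi H$, and put

$$\Sigma=\Phi^*\Phi,\qquad B=(I-\alpha\lambda P)^{-1}(I-\alpha P),\qquad \kappa=1-\alpha .$$

Since $I-B=\alpha(1-\lambda)P(I-\alpha\lambda P)^{-1}$ has norm at most $\alpha$,

$$\langle f,Bf\rangle\ge\kappa\|f\|^2,\qquad\|B\|\le2.\tag{3}$$

The following conditions are used.

**A1.** The chain is aperiodic and positive Harris, and there is $\tau\ge1$ such that, for $n\ge0$,

$$\|P^n-\Pi\|\le\tau e^{-n/\tau},\qquad\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le\tau e^{-n/\tau}.$$

**A2.** $|c(x,x')|\le1$ and $\|\phi(x)\|\le1$ for all $x,x'$.

**A3.** There is $\theta_*\in H$ such that $\Phi^*B(J_*-\Phi\theta_*)=0$.

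Assumption A1 is the mixing requirement. It follows from Doeblin's condition, but it also covers chains which are not uniformly ergodic (see Section 4).

Assumption A2 is a boundedness condition. It makes $\Sigma$ trace class, so persistent excitation is impossible when $\dim H=\infty$.

Assumption A3 says that the projected Bellman equation has a solution. It holds if $J_*\in\Phi H$. By (3), it also holds whenever $\dim H<\infty$. Write $J_\lambda=\Phi\theta_*$ and $R=1+\|\theta_*\|$.

For $w\in L^2(\pi)$, (3) and the Lax–Milgram theorem give a unique $z_w\in V$ such that

$$\langle z_w,Bf\rangle=\langle w,f\rangle,\qquad f\in V,\tag{4}$$

and $\|z_w\|\le\|w\|/\kappa$. For the two-sided stationary chain, let

$$\sigma_0^2(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{t=1}^nd_t(\theta_*)\sum_{s\ge0}(\alpha\lambda)^sf(X_{t-s})\Big),\qquad\sigma(w)=\sigma_0(z_w).\tag{5}$$

Let $\varrho_n=(2n^{-1}\log\log n)^{1/2}$. Throughout, $C$, $c_0$ and $N_0$ denote positive constants depending only on $\alpha$ and $\tau$. The value of $C$ may change from line to line.

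**Theorem 1.** *Let A1–A3 hold, with any initial distribution. Then, for every $w\in L^2(\pi)$,*

$$\limsup_{n\to\infty}\varrho_n^{-1}\int w\,(J_n-J_\lambda)\,d\pi=\sigma(w)\quad w.p.1,\tag{6}$$

*the lower limit is $-\sigma(w)$, and $\sigma(w)\le C(1+\sup|J_\lambda|)\|w\|$. Moreover, for every Hilbert–Schmidt operator $U$ from $L^2(\pi)$ into a separable Hilbert space,*

$$\limsup_{n\to\infty}\varrho_n^{-1}\|U(J_n-J_\lambda)\|=\sup_{\|y\|=1}\sigma(U^*y)\quad w.p.1.\tag{7}$$

The same analysis gives the following results for a fixed horizon.

**Theorem 2.** *Let A1–A3 hold and let the chain be stationary. Let $\bar J=M^{-1}\sum_{j<M}\Phi\theta_j$ be obtained from one run of length $N$ and gain $\gamma$.*

*(a) If $\gamma\le c_0/2$ is fixed and $w\in L^2(\pi)$, then $N^{1/2}\langle w,\bar J-J_\lambda\rangle$ converges in law to $\mathcal N(0,\sigma^2(w))$.*

*(b) If $N\ge N_0$, $1/N\le\delta\le1/2$, $\gamma=c_0/(2\lceil\log(2/\delta)\rceil)$ and $U$ is Hilbert–Schmidt, then with probability at least $1-\delta$,*

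$$\|U(\bar J-J_\lambda)\|\le CR\,\|U\|_{HS}\,\big(N^{-1}\log(2/\delta)\big)^{1/2}.$$

The proofs are given in the Appendix.

**Remark.** If $J_*\in\Phi H$, then (6) applies to the expected discounted cost from any initial distribution with a density in $L^2(\pi)$. Taking $U=\Phi^*B$ in (7) gives the exact rate for the norm of the mean temporal-difference update. If $\dim H<\infty$, taking $U$ to be the projection on $V$ gives the exact rate for $\|J_n-J_\lambda\|$, with constant at most $C(1+\sup|J_\lambda|)$.

**Remark.** A1 and A2 are more restrictive than the mixing and growth conditions of Tadić (2002), who allows unbounded costs and features. The powers of $\ell$ were chosen to simplify the proof and make $N_0$ very large, so no practical claim is made for them.

Earlier almost sure rates are finite-dimensional and rest on a strictly stable mean field. This applies to Tadić (2002), to the theory of averaged algorithms in Pelletier (2000), and to Qian et al. (2024) and Liu et al. (2026). For Markov data, Bhandari et al. (2018) and Lee and Orabona (2026) remove the least eigenvalue at the price of a squared error of order $n^{-1/2}$, up to logarithms. Kobeissi and Berthier (2026) obtain an eigenvalue-free mean square error of order $d/n$ for independent samples. In infinite dimension, Berthier et al. (2022) and Duan and Wainwright (2022) prove nonparametric rates in norm.

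Efficient estimators of a prescribed functional were constructed by Kallus and Uehara (2022) and van der Laan et al. (2025), under rate conditions on auxiliary estimates. The closest precedent for a result covering all square-integrable $w$ is the theory of minimax linear estimation in regression with independent data (Hirshberg et al., 2019; Hirshberg and Wager, 2021). Theorem 1 appears to be the first exact almost sure law for temporal-difference learning with a compact feature covariance of infinite rank.

Several ingredients are borrowed. Averaging is due to Ruppert (1988) and Polyak and Juditsky (1992), its use with large gains to Bach and Moulines (2013), and preconditioning of temporal differences by $\hat\Sigma$ appears in Nedić and Bertsekas (2003). Large gains cause bias under Markov sampling (Nagaraj et al., 2020). Here blocks remove this bias, while $K$ damps only the directions in which long blocks would be unstable. No bound on $\|\theta_j\|$ is sought. The central estimate, Lemma 5, bounds high moments of each one-dimensional projection of $\theta_j$. It is related to the covariance bound of Jain et al. (2017) for least squares with independent data.

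## 3. SPECIAL CASES

This section treats two special cases. For Doeblin chains, $\sigma(w)$ is compared with what arbitrary estimators can attain (Theorem 3). For countable state-spaces, the classical algorithm is examined (Theorem 4).

**B1.** $\lambda=0$, $V=L^2(\pi)$, and $J_*(x)=\langle\theta_*,\phi(x)\rangle$ for some $\theta_*\in H$ and all $x$.

**B2.** There are $a>0$ and a probability measure $\nu_0$ such that $P(x,\cdot)\ge a\nu_0(\cdot)$ for all $x$.

**B3.** The function $v(x)=\operatorname{Var}(c(x,X_1)+\alpha J_*(X_1)\mid X_0=x)$ is bounded away from zero.

**Remark.** Under B2, $\sup_x\|P^n(x,\cdot)-\pi\|_{TV}\le(1-a)^n$. Interpolation between $L^1$ and $L^\infty$ gives $\|P^n-\Pi\|\le2(1-a)^{n/2}$, so A1 holds. Under B1, the summands in (5) are martingale differences, and

$$\sigma^2(w)=\int z_w^2\,v\,d\pi,\qquad z_w=(I-\alpha P^*)^{-1}w.$$

**Theorem 3.** *Let A2 and B1–B3 hold, let $w\in L^2(\pi)$ and $0<\sigma'<\sigma(w)$, and fix the initial distribution. Then there are $t_0>0$ and kernels $P_t$, $|t|\le t_0$, with the following properties.*

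*(a) $dP_t(x,\cdot)/dP(x,\cdot)=1+O(t)$ uniformly. Each $P_t$ satisfies B2, and its cost-to-go function $J_*^t$ belongs to $\Phi H$.*

*(b) For any estimators $T_n=T_n(X_0,\dots,X_n)$ and Lebesgue-almost every $t$,*

$$\limsup_{n\to\infty}\varrho_n^{-1}\Big|T_n-\int wJ^t_*\,d\pi\Big|\ge\sigma'\quad\text{w.p.1 under }P_t .$$

Exceptional values of $t$ are unavoidable, since a constant estimator can be exact at one of them. Related lower bounds for sequential tests and time-uniform estimation are due to Farrell (1964), Duchi and Haque (2024), and Cheng and Zhang (2026).

Consider now the classical TD(0) algorithm

$$\theta_{n+1}=\theta_n+\gamma_{n+1}d_n(\theta_n)\phi(X_n),\qquad\theta_0=0.\tag{8}$$

**Theorem 4.** *Let $\gamma_n\in(0,1]$ be deterministic, with $\liminf_n\varrho_n^2\sum_{i\le n}\gamma_i=0$. There is a countable-state example satisfying A1–A3, with $J_*\in\Phi H$, for which the following holds. For any sequence $\hat\theta_n$ of convex combinations of the iterates $\theta_0,\dots,\theta_n$ of (8), there is $w\in L^2(\pi)$ such that*

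$$\limsup_{n\to\infty}\varrho_n^{-1}|\langle w,\Phi\hat\theta_n-J_*\rangle|=\infty$$

*with probability at least $1/2$.*

The hypothesis covers all step sizes in $(0,1]$ which are $o(1/\log\log n)$, and in particular all square-summable ones. The gain used in Theorem 1 is of order $1/\log\log n$. The proofs are given in the Appendix.

## 4. EXAMPLES

Consider first the saturated random coefficient autoregression

$$X_{n+1}=A_{n+1}F(X_n)+U_{n+1}$$

in $R^{d'}$. Here $F$ is the componentwise hyperbolic tangent, the matrices $A_n$ are bounded and i.i.d., and the $U_n$ are i.i.d. standard normal and independent of $\{A_n\}$. Let $c(x,x')=c_1(F(x))$, with $c_1$ smooth on $R^{d'}$ and $|c_1|\le1$. Let $H$ be a Sobolev space on $R^{d'}$ of order greater than $d'/2$, normed so that point evaluations have norm one. Let $\phi(x)$ represent evaluation at $F(x)$.

**Corollary 1.** *For every probability measure $\nu$ with a bounded, compactly supported density,*

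$$\limsup_{n\to\infty}\varrho_n^{-1}\Big|\int(J_n-J_*)\,d\nu\Big|=\sigma(d\nu/d\pi)\quad w.p.1.\tag{9}$$

*Proof.* The transition density is bounded below on each compact set, uniformly in $x$. Hence B2 holds and $d\nu/d\pi$ is bounded. Gaussian convolution makes $PJ_*$ a smooth function of $F(x)$, and so the same is true of $J_*=c_1\circ F+\alpha PJ_*$. Multiplying this function by a smooth cutoff equal to one on $[-1,1]^{d'}$ shows that $J_*\in\Phi H$. Theorem 1 applies. ∎

Next, let $X_n$ be the number of customers left by the $n$-th departure from an M/G/1 queue with load less than one. Let $a_j>0$ be the probability of $j$ arrivals during a service, and $a(z)=\sum a_jz^j$. Take the overflow cost $c(x,x')=1\{x>x_0\}$ for an integer $x_0$. Let $H=R\oplus\ell_2$ and $\phi(x)=2^{-1/2}(1,1_x)$, where $1_x$ is the $x$-th unit vector.

**Corollary 2.** *Suppose that $a(z_0)=z_0$ for some $z_0>1$ inside the disc of convergence of $a$. Then (9) holds for every probability measure $\nu$ with $\sum_x\nu_x^2z_0^x<\infty$.*

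*Proof.* The Pollaczek–Khinchine formula reads $\sum\pi_xz^x=\pi_0(1-z)a(z)/(a(z)-z)$. The only singularity in $|z|\le z_0$ is a simple pole at $z_0$, so $\pi_xz_0^x$ has a positive limit.

In the natural orthonormal basis of $L^2(\pi)$, $P$ has entries $(\pi_x/\pi_y)^{1/2}P(x,y)$. It is therefore a compact perturbation of the Toeplitz matrix $z_0^{(y-x)/2}a_{y-x+1}$, whose norm is at most $a(z_0^{1/2})z_0^{-1/2}<1$. Thus $P-\Pi$ has essential spectral radius less than one. It has no eigenvalue of modulus one or more, because $P^n-\Pi\to0$ strongly. Hence $\|P^n-\Pi\|$ decays geometrically. Since $\|P^n(x,\cdot)-\pi\|_{TV}\le\pi_x^{-1/2}\|P^n-\Pi\|$ and $\sum\pi_x^{1/2}<\infty$, A1 holds.

The queue decreases by at most one per step, so $0\le\kappa^{-1}-J_*(x)\le\kappa^{-1}\alpha^{x-x_0}$. Thus $J_*\in\Phi H$, and Theorem 1 applies. ∎

## 5. CONCLUSION

For bounded costs and features, geometrically mixing chains and a solvable projected Bellman equation, a temporal-difference algorithm can obey an exact law of the iterated logarithm without finite dimension or persistent excitation. The law holds in each direction of $L^2(\pi)$ and in each Hilbert–Schmidt seminorm. Under B1–B3 its constant is locally optimal. The classical algorithm with decreasing steps of the usual sizes does not share this property. Unbounded features and slower mixing remain open.

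## APPENDIX: PROOFS

Until the proof of Theorem 1, the chain is stationary. The $L^p$ norm of a random variable is denoted by $\|\cdot\|_p$.

### A.1 Preliminaries

**Lemma 1.** *If $\chi_t=\chi(X_{t-s},\dots,X_{t+1})$ is square integrable, then $\operatorname{Var}\sum_{t=1}^n\chi_t\le Cn(s+1)E\chi_0^2$.*

*Proof.* For $t\ge s+1$, condition $\chi_0$ on $X_1$ and $\chi_t$ on $X_{t-s}$. The Markov property gives $|\operatorname{Cov}(\chi_0,\chi_t)|\le\|P^{t-s-1}-\Pi\|E\chi_0^2$. For $t\le s$, use the Cauchy–Schwarz inequality. ∎

If the sum over $s$ in (5) is truncated at a fixed $g$, the covariances are summable, so the limit exists. By Lemma 1, the omitted terms change the normalized standard deviation by at most $CR\|f\|\sum_{s\ge g}\alpha^s(s+1)^{1/2}$, uniformly in $n$. Hence the limit (5) exists, and the truncated expression has the same limit as $n,g\to\infty$ jointly. Also by Lemma 1, $\sigma_0$ is a seminorm with $\sigma_0(f)\le C(1+\sup|J_\lambda|)\|f\|$.

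The coupling lemma of Berbee (1979) is used in the following form. Consider successive finite segments of the stationary chain, the $i$-th beginning at least $g_i$ steps after the preceding one ends. On an enlarged probability space there are independent segments with the same individual laws, the $i$-th differing from the original with probability at most $\int\|P^{g_i}(x,\cdot)-\pi\|_{TV}\pi(dx)$. The segments used by the pilot interval and the blocks, including their traces, are separated by at least $g$ steps.

Put $B_g=(I-(\alpha\lambda P)^g)B$, $A=\Phi^*B\Phi$ and $A_g=\Phi^*B_g\Phi$. The Markov property gives

$$E\,d_t(\theta)e_t=\Phi^*B_g(J_*-\Phi\theta)=r-A_g(\theta-\theta_*),$$

where $r=-\Phi^*(\alpha\lambda P)^gB(J_*-J_\lambda)$ by A3. Take $N\ge N_0$, with $N_0$ so large that

$$\|A-A_g\|\le1/N,\quad\|r\|\le R/N\le\varepsilon R,\quad32m\varepsilon\le\kappa,\quad mM\ge N/2,$$

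and that $\langle f,B_gf\rangle\ge\kappa\|f\|^2/2$. Note that $\|B_g\|\le4$. Let $\Delta_j=\theta_j-\theta_*$.

**Lemma 2.** *Let $\mathcal G$ be the event that each of $\hat\Sigma,\hat A,\hat b$ is within $\varepsilon/2$ of its mean. Its probability is at least $1-N^{-2}$. On $\mathcal G$,*

$$K\preceq\gamma I,\qquad K\preceq\gamma\varepsilon(\Sigma+\varepsilon I/2)^{-1},\qquad\|\Phi K^{1/2}\|^2\le\gamma\varepsilon,$$

$$\gamma\|K^{-1}u\|\le2\|u\|+\|\Phi u\|/\varepsilon,\qquad\gamma\|K^{-1/2}\Delta_0\|^2\le CR^2 .$$

*Proof.* Split each pilot average into $2g$ averages of $\ell^2\varepsilon^{-2}$ terms spaced $2g$ apart. By coupling, the terms of each may be taken independent, at a total cost $CLe^{-g/\tau}$ in probability. The terms are bounded by $C$ in $H$ or in Hilbert–Schmidt norm, so the expected deviation of each average is at most $C\varepsilon/\ell$. By the bounded differences inequality, the deviation exceeds $\varepsilon/2$ with probability at most $e^{-\ell^2/C}$. This proves the first claim for large $N_0$.

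The four bounds on $K$ follow from $\Sigma+\varepsilon I/2\preceq\hat\Sigma+\varepsilon I=\gamma\varepsilon K^{-1}$, $\|\hat\Sigma-\Sigma\|\le\varepsilon/2$ and $\|\Sigma u\|\le\|\Phi u\|$. Furthermore,

$$\langle y,(\hat A+\varepsilon I)y\rangle\ge\tfrac\kappa2\|\Phi y\|^2+\tfrac\varepsilon2\|y\|^2,$$

so $\hat A+\varepsilon I$ is invertible. The vector $(\hat A+\varepsilon I)\Delta_0=\hat b-\hat A\theta_*-\varepsilon\theta_*$ has norm at most $3\varepsilon R$. Taking $y=\Delta_0$ gives $\|\Delta_0\|\le6R$ and $\|\Phi\Delta_0\|^2\le C\varepsilon R^2$, which imply the last bound. ∎

**Lemma 3.** *Let $p\ge2$ be even and $\beta>0$. Let $Y_j$ be $\mathcal F_{j+1}$-measurable, with $E(Y_j|\mathcal F_j)=0$ and*

$$\|E(|Y_j|^q|\mathcal F_j)\|_{p/q}\le q!\,s_j^2\beta^{q-2},\qquad q=2,\dots,p.$$

*Then $\|\sum_jY_j\|_p^2\le4p^2\beta^2+4p\sum_js_j^2$.*

*Proof.* Let $S=\sum_{i<j}Y_i$ and $x^2=4p^2\beta^2+4p\sum_{i<j}s_i^2$. Suppose inductively that $\|S\|_p\le x$. The binomial formula and Hölder's inequality give

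$$E(S+Y_j)^p\le x^p+\sum_{q=2}^pp^qx^{p-q}s_j^2\beta^{q-2}\le x^p(1+2p^2s_j^2/x^2),$$

since $p\beta/x\le1/2$. Raising this to the power $2/p\le1$ gives $\|S+Y_j\|_p^2\le x^2+4ps_j^2$. ∎

### A.2 Analysis of one run

In this subsection, the pilot data are fixed in $\mathcal G$, and the block segments are independent with their stationary laws. Let $\mathcal F_j$ be generated by the blocks preceding $\Lambda_j$. Put

$$\zeta_j(\theta)=\sum_{t\in\Lambda_j}\big(d_t(\theta)e_t-E\,d_t(\theta)e_t\big),\qquad\zeta_j=\zeta_j(\theta_j),\qquad\zeta_j^*=\zeta_j(\theta_*).$$

The last two are martingale differences, and (2) becomes

$$K^{-1}(\Delta_{j+1}-\Delta_j)=-mA_g\Delta_j+mr+\zeta_j.\tag{10}$$

Fix an even $p\ge2$, and let

$$D=R+\max_{j\le M}\sup_{\|y\|\le1}\|\langle y,\Delta_j\rangle\|_p,\qquad[u]=\|u\|+m^2\|\Phi u\|.$$

By A2, $D$ is finite.

**Lemma 4.** *Let $u\in H$, and let $Y$ be any of $\langle u,\zeta_j\rangle$, $\langle u,\zeta_j^*\rangle$, $\langle u,\zeta_j-\zeta_j^*\rangle$. Then*

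$$\|E(|Y|^q|\mathcal F_j)\|_{p/q}\le q!\,CD^2m\|\Phi u\|^2(CD[u])^{q-2},\qquad q=2,\dots,p.\tag{11}$$

*In the third case, also*

$$\|E(Y^2|\mathcal F_j)\|_{p/2}\le Cm\|u\|^2\int\|\langle\phi(x),\Delta_j\rangle\|_p^2\,\pi(dx).\tag{12}$$

*Proof.* Let $f=\Phi u$. Let $d_t$ stand for $d_t(\theta_j)$, $d_t(\theta_*)$ or $-\langle\psi_t,\Delta_j\rangle$ in the three cases. Then $Y$ is the conditionally centered version of

$$\sum_{s<g}(\alpha\lambda)^s\sum_{t\in\Lambda_j}f(X_{t-s})d_t.$$

Let $E'$ denote integration over the current block only, and $\|\cdot\|_p'$ the $L^p$ norm over the past with this block frozen. Then $\|d_t\|'_p\le2D$. Lemma 1, applied with the past frozen, and Minkowski's inequality give, for any $t\in\Lambda_j$,

$$\|E(Y^2|\mathcal F_j)\|_{p/2}^{1/2}\le Cm^{1/2}\sum_{s<g}\alpha^s(s+1)^{1/2}\Big(E'\big[f(X_{t-s})^2(\|d_t\|'_p)^2\big]\Big)^{1/2}.$$

This yields (11) for $q=2$. Since $|f|\le\|u\|$, it also yields (12).

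For $q\ge3$, put $h=|f|$. Minkowski's inequality and stationarity give

$$\|E(|Y|^q|\mathcal F_j)\|_{p/q}\le(4D/\kappa)^q\,E\Big(\sum_{t=1}^mh(X_t)\Big)^q.$$

Let $G=\sum_{t=0}^{m-1}P^t$. Expanding the power and ordering the times bounds the last expectation by

$$q!\,m\,\big\langle h^{1/2}G^*h,\ (h^{1/2}Gh^{1/2})^{q-3}\,h^{1/2}Gh\big\rangle,$$

where $h^{1/2}$ acts by multiplication. By A1, $\|G-m\Pi\|\le C$. Hence the operator $h^{1/2}Gh^{1/2}$ has norm at most $m\|h\|+C\|u\|\le C[u]$, and

$$\|h^{1/2}Gh\|\le m\|h\|^{3/2}+C\|u\|^{1/2}\|h\|\le C[u]^{1/2}\|h\|.$$

The same bound holds with $G^*$. This proves (11). ∎

Lemmas 3 and 4 imply that, for deterministic $u_j\in H$,

$$\Big\|\sum_j\langle u_j,\zeta_j\rangle\Big\|_p\le CD\Big(\big(pm\textstyle\sum_j\|\Phi u_j\|^2\big)^{1/2}+p\max_j[u_j]\Big).\tag{13}$$

The same holds with $\zeta_j^*$ in place of $\zeta_j$.

**Lemma 5.** *There is $c_0\in(0,1]$ such that, if $p\gamma\le c_0$, then*

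$$\|\langle y,\Delta_i\rangle\|_p\le CR\gamma^{-1/2}\|K^{1/2}y\|\le CR\|y\|,\qquad y\in H,\quad0\le i\le M.$$

*Proof.* Let $\Psi=\Phi K^{1/2}$ and $Q=I-m\Psi^*B_g\Psi$. Since $\|\Psi\|^2\le\varepsilon$, every $x\in H$ satisfies

$$\|Q^*x\|^2\le\|x\|^2-(\kappa m-16m^2\varepsilon)\|\Psi x\|^2\le\|x\|^2-\tfrac\kappa2m\|\Psi x\|^2.\tag{14}$$

In particular, $\|Q\|\le1$. Normalize $y$ so that $\|K^{1/2}y\|^2=\gamma$. Solving (10) gives

$$\langle y,\Delta_i\rangle=\langle K^{1/2}y,Q^iK^{-1/2}\Delta_0\rangle+\sum_{j<i}\langle u_j,mr+\zeta_j\rangle,\qquad u_j=K^{1/2}(Q^*)^{i-1-j}K^{1/2}y.$$

By Lemma 2, $\|u_j\|\le\gamma$ and $\|\Phi u_j\|\le\gamma\varepsilon^{1/2}=\gamma m^{-2}$, so $[u_j]\le2\gamma$. Summing (14) gives $m\sum_j\|\Phi u_j\|^2\le2\gamma/\kappa$. The initial term and the terms containing $r$ contribute at most $CR$. Thus (13) and homogeneity give, for $p\gamma\le1$ and all $y$,

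$$\|\langle y,\Delta_i\rangle\|_p\le\big(CR+CD(p\gamma)^{1/2}\big)\gamma^{-1/2}\|K^{1/2}y\|.$$

Since $K\preceq\gamma I$, it follows that $D\le CR+CD(p\gamma)^{1/2}$. For small $c_0$ this gives $D\le CR$, and the lemma follows. ∎

Let $\mu_i$ be the eigenvalues of $\Sigma$, so that $\sum\mu_i\le1$. Lemmas 2 and 5 give

$$\int\|\langle\phi(x),\Delta_j\rangle\|_p^2\,\pi(dx)\le CR^2\gamma^{-1}\operatorname{tr}(K\Sigma)\le CR^2\omega_N,\tag{15}$$

where $\omega_N=\sum_i\min(\varepsilon,2\mu_i)\to0$ as $N\to\infty$.

Define

$$S_j(w)=m\sum_{i<j}\langle w,\Phi\Delta_i\rangle,\qquad Z_j(u)=\sum_{i<j}\langle u,\zeta_i^*\rangle.$$

**Lemma 6.** *Let $\gamma\ge\ell^{-2}$ and $p\gamma\le c_0$. Fix $w\in L^2(\pi)$ and $u\in H$.*

*(a) For $0\le i<j\le M$,*

$$\|S_j(w)-S_i(w)\|_p\le CR\|w\|\big((m(j-i)/\gamma)^{1/2}+\ell^{14}\big).$$

*(b) As $N\to\infty$, uniformly in $\gamma$, $p$ and the pilot data in $\mathcal G$,*

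$$\max_{j\le M}\|S_j(w)-Z_j(u)\|_p\le\big(CR\|z_w-\Phi u\|+o(1)\big)(N/\gamma)^{1/2}.$$

*(c) If $p\ge4$, then $\|\max_j|S_j(w)|\|_p\le CR\|w\|(N/\gamma)^{1/2}$. If $p\to\infty$ with $N$, then (b) holds with the maximum inside the norm.*

*Proof.* Write $z=z_w$. For $\eta>0$, let $u_\eta=(\eta I+A^*)^{-1}\Phi^*w$. By (4), $\eta u_\eta=\Phi^*B^*(z-\Phi u_\eta)$. Take the inner product with $u_\eta-y$, and use (3) and Young's inequality. This gives

$$\eta\|u_\eta\|^2+\kappa\|z-\Phi u_\eta\|^2\le\eta\|y\|^2+4\kappa^{-1}\|z-\Phi y\|^2,\qquad y\in H.$$

Taking first $y=0$, and then $\Phi y$ close to $z$, shows that

$$\eta^{1/2}\|u_\eta\|+\|\Phi u_\eta\|\le C\|w\|,\qquad\lim_{\eta\to0}\big(\eta^{1/2}\|u_\eta\|+\|z-\Phi u_\eta\|\big)=0.\tag{16}$$

Since $\langle w,\Phi\Delta_j\rangle=\eta\langle u_\eta,\Delta_j\rangle+\langle u_\eta,A\Delta_j\rangle$, (10) yields

$$m\langle w,\Phi\Delta_j\rangle=\langle u_\eta,\zeta_j\rangle-\langle K^{-1}u_\eta,\Delta_{j+1}-\Delta_j\rangle+m\langle u_\eta,\eta\Delta_j+(A-A_g)\Delta_j+r\rangle.$$

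The second term telescopes. With $T=m(j-i)\le N$, Lemmas 2 and 5 therefore give

$$\Big\|S_j(w)-S_i(w)-\sum_{k=i}^{j-1}\langle u_\eta,\zeta_k\rangle\Big\|_p\le CR\big((\gamma^{-1}+T\eta)\|u_\eta\|+\ell^{14}\|\Phi u_\eta\|\big),\tag{17}$$

where $(\gamma\varepsilon)^{-1}\le\ell^{14}$ was used.

(a) Take $\eta=1/(\gamma T)$, so that $\|u_\eta\|\le C\|w\|(\gamma T)^{1/2}$. The claim follows from (13), (16), (17) and $p\le1/\gamma$.

(b) Take $\eta=1/(\gamma N)\le\ell^2/N$. By (16), $\|u_\eta\|=o((\gamma N)^{1/2})$, so the right side of (17) is $o((N/\gamma)^{1/2})$. Now write

$$\langle u_\eta,\zeta_k\rangle=\langle u,\zeta_k^*\rangle+\langle u_\eta-u,\zeta_k\rangle+\langle u,\zeta_k-\zeta_k^*\rangle.$$

The first terms sum to $Z_j(u)$. By (13) and (16), the sum of the second terms satisfies the bound in (b).

For the third terms, let $C'$ denote constants which may depend also on $u$, $w$ and $R$. For $q\ge3$, the right side of (11) is at most

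$$q!\,C'm(C'm^2)^{q-2}\le q!\,C'(C'm^3)^{q-2}.$$

By (12) and (15), Lemma 3 thus applies with $s_k^2=C'(m\omega_N+1)$ and $\beta=C'm^3$. The $L^p$ norm of the sum is at most

$$C'\big(pm^3+(pN(\omega_N+1/m))^{1/2}\big)=o((N/\gamma)^{1/2}).$$

(c) Suppose that a process $W$ satisfies $\|W_j-W_i\|_p\le C_1((m(j-i)/\gamma)^{1/2}+\ell^{14})$. For $j\in[i,i+h]$, the increment $W_j-W_i$ is a sum of dyadic increments, at most one of each length $2^k\le h$. There are at most $h2^{-k}$ possible increments of that length. Hence, for $p\ge4$,

$$\Big\|\max_{i\le j\le i+h}|W_j-W_i|\Big\|_p\le C_1\sum_{2^k\le h}(h2^{-k})^{1/4}\big((m2^k/\gamma)^{1/2}+\ell^{14}\big)\le CC_1\big((mh/\gamma)^{1/2}+N^{1/4}\ell^{14}\big).\tag{18}$$

Taking $W=S(w)$ and $h=M$ proves the first claim.

By (a) and (13), the bound (18) also applies to $W=S(w)-Z(u)$, with $C_1=C'$. Cover $[0,M]$ by at most $2^p$ intervals of length at most $h=\lceil M2^{-p}\rceil$. The $L^p$ norm of a maximum of $2^p$ variables is at most twice their largest $L^p$ norm. Apply (b) at the left endpoints and (18) inside the intervals. Since $mh=o(N)$ when $p\to\infty$, the second claim follows. ∎

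### A.3 Proof of Theorem 1

The events (6) and (7) are unaffected by finitely many runs, so they are tail events. By A1, the law of $X_n$ tends to $\pi$ in total variation. It therefore suffices to consider the stationary chain. The coupling errors are summable over all runs, so all pilot and block segments may be taken independent. By Lemma 2, $\mathcal G$ occurs in all but finitely many runs, w.p.1.

In run $k$, let $p_k$ be the largest even integer not exceeding $c_0\log k$. For large $k$, Lemma 6 applies conditionally on the pilot data in $\mathcal G$. A random variable exceeds $e^{4/c_0}$ times its $L^{p_k}$ norm with probability at most $e^{-4p_k/c_0}\le k^{-2}$. Hence Lemma 6(c) and the Borel–Cantelli lemma show that, w.p.1, in run $k$,

$$\max_j|S_j(w)-Z_j(u)|\le\big(CR\|z_w-\Phi u\|+o(1)\big)(2^k\log k)^{1/2}.$$

Let $n'$ be the total length of the blocks completed by time $n$, so that $n'/n\to1$. Let $Z(n)$ be the sum of $\langle u,\zeta_j^*\rangle$ over these blocks. Summing the last bound over runs gives

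$$\limsup_{n\to\infty}\,(n\varrho_n)^{-1}\big|n'\langle w,J_n-J_\lambda\rangle-Z(n)\big|\le CR\|z_w-\Phi u\|\quad w.p.1.\tag{19}$$

The terms of $Z(n)$ are independent, centered and bounded by $C'm=O(\log^3n)$. By the discussion after Lemma 1, their variances are $m(\sigma_0^2(\Phi u)+o(1))$. If $\sigma_0(\Phi u)>0$, Kolmogorov's law of the iterated logarithm gives

$$\limsup_{n\to\infty}\,(n\varrho_n)^{-1}Z(n)=\sigma_0(\Phi u)\quad w.p.1.$$

If $\sigma_0(\Phi u)=0$, the same follows by adding independent symmetric variables $\pm\eta m^{1/2}$ to the terms and letting $\eta\to0$. Now let $\Phi u\to z_w$ along a sequence in (19). This proves (6), and replacing $w$ by $-w$ gives the lower limit. The bound on $\sigma(w)$ follows from that on $\sigma_0$.

For (7), let $\{y_i\}$ be an orthonormal basis of the target space. Let $w_i=U^*y_i$, so that $\sum\|w_i\|^2<\infty$. By Minkowski's inequality in $L^{p/2}$ and Lemma 6(c),

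$$\Big\|\max_j\Big(\sum_{i>l}S_j(w_i)^2\Big)^{1/2}\Big\|_p\le CR\Big(\frac N\gamma\sum_{i>l}\|w_i\|^2\Big)^{1/2}.\tag{20}$$

By the preceding Borel–Cantelli argument, the coordinates $i>l$ contribute at most $CR(\sum_{i>l}\|w_i\|^2)^{1/2}$ to the upper limit in (7). The first $l$ coordinates, divided by $\varrho_n$, are bounded by (6). Applying (6) to a countable dense set of unit vectors $y$ in the span of $y_1,\dots,y_l$ shows that the upper limit of their norm is the supremum of $\sigma(U^*y)$ over such $y$. Letting $l\to\infty$ proves (7). ∎

### A.4 Proof of Theorem 2

Outside an event of probability at most $2N^{-2}$, the coupling succeeds and $\mathcal G$ occurs. Also, $mM\langle w,\bar J-J_\lambda\rangle=S_M(w)$ and $mM/N\to1$.

For (a), Lindeberg's theorem shows that $N^{-1/2}Z_M(u)$ tends in law to $\mathcal N(0,\sigma_0^2(\Phi u))$. Apply Lemma 6(b) with $p=2$, and let $\Phi u\to z_w$.

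For (b), take $p=2\lceil\log(2/\delta)\rceil$. Then $p\gamma=c_0$, and $\gamma\ge\ell^{-2}$ for $N\ge N_0$. Summing Lemma 6(a) over coordinates as in (20) bounds the conditional $L^p$ norm of $\|U(\bar J-J_\lambda)\|$ by $CR\|U\|_{HS}(\gamma N)^{-1/2}$. Markov's inequality completes the proof, since $e^{-p}+2N^{-2}\le\delta$. ∎

### A.5 Proof of Theorem 3

*Construction.* Here $B=I-\alpha P$, and $B\Phi H$ is dense in $L^2(\pi)$. For $f\in\Phi H$, put $\mathcal I=\int(Bf)^2v^{-1}d\pi$. As $Bf\to z_wv$,

$$\mathcal I^{-1/2}\langle w,f\rangle=\mathcal I^{-1/2}\langle z_w,Bf\rangle\to\sigma(w).$$

So $f$ and $\eta\in(0,1)$ can be chosen with $\langle w,f\rangle=1$ and $(1+\eta)\mathcal I\sigma'^2<1$.

Let $\delta(x,y)=c(x,y)+\alpha J_*(y)-J_*(x)$. It has mean zero and variance $v(x)$ under $P(x,dy)$. Define $P_t(x,dy)=p_t(x,y)P(x,dy)$ by

$$p_t(x,y)=1+\frac{t\,(Bf)(x)\,\delta(x,y)}{v(x)+t\alpha\int f(y')\delta(x,y')P(x,dy')}.$$

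For small $t_0$ these are Markov kernels, $p_t\ge1/2$, and the first three $t$-derivatives of $\log p_t$ are uniformly bounded. Direct substitution gives

$$\int\big(\delta(x,y)+t\alpha f(y)-tf(x)\big)P_t(x,dy)=0.$$

Thus $J^t_*=J_*+tf$, which proves (a). After subtracting a constant, $T_n$ may be regarded as an estimator of $t$.

*Likelihood.* Let $l_n(s)=\sum_{i<n}\log p_s(X_i,X_{i+1})$, and let $\hat t_n$ be a maximizer of $l_n$ on $[-t_0,t_0]$. The stationary mean of $\partial_s^2\log p_s|_{s=0}$ under $P$ is $-\mathcal I$. The kernels $P_t$ satisfy B2 uniformly, so their invariant measures differ from $\pi$ by $O(t)$ in total variation. After decreasing $t_0$, Chebyshev's inequality shows that the event

$$E_n=\{|n^{-1}l_n''(s)+\mathcal I|\le\eta\mathcal I\text{ for all }|s|\le t_0\}$$

has probability $1-O(1/n)$ under $P_t$, uniformly in $t$.

Under $P_t$, $l_n'(t)$ is a martingale with bounded increments. On $E_n$, concavity gives $|\hat t_n-t|\le|l'_n(t)|/((1-\eta)\mathcal In)$. By Azuma's inequality, there is a constant $C_2$ such that

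$$D_n=E_n^c\cup\{|\hat t_n-t|>C_2\varrho_n\}$$

has probability $O((\log n)^{-2})$, uniformly in $t$.

*Lower bound.* Give $t$ the uniform distribution on $[-t_0,t_0]$, and let $\Pr$ denote the joint law. Fix an integer $q\ge2$, and put $n_k=q^k$ and $\mathcal H_k=\sigma(X_0,\dots,X_{n_k})$. Then $\sum_k\Pr(D_{n_k})<\infty$. Hence, w.p.1, $E_{n_k}$ eventually occurs, and $\hat t_{n_k}$ tends to the interior point $t$.

For large $n=n_k$, the posterior density at $s$ is therefore at least a constant times

$$n^{1/2}\exp\big(-(1+\eta)\mathcal In(s-\hat t_n)^2/2\big).$$

One of the two intervals $\hat t_n\pm[\sigma'\varrho_n,\sigma'\varrho_n+n^{-1/2}]$ is at distance at least $\sigma'\varrho_n$ from $T_n$. Consequently, w.p.1, for large $k$,

$$\Pr\big(|T_{n_k}-t|\ge\sigma'\varrho_{n_k}\,\big|\,\mathcal H_k\big)\ge(\log n_k)^{-(1+\eta)\mathcal I\sigma'^2+o(1)}\ge1/k.$$

The event

$$G_k=\{|T_{n_k}-\hat t_{n_{k+1}}|\ge\sigma'\varrho_{n_k}-C_2\varrho_{n_{k+1}}\}$$

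belongs to $\mathcal H_{k+1}$, and eventually $\Pr(G_k|\mathcal H_k)\ge1/k-\Pr(D_{n_{k+1}}|\mathcal H_k)$. The subtracted terms are summable w.p.1. By Lévy's conditional Borel–Cantelli lemma, $G_k$ occurs infinitely often. Hence

$$\limsup_{n\to\infty}\varrho_n^{-1}|T_n-t|\ge\sigma'-2C_2q^{-1/2}\quad w.p.1.$$

Letting $q\to\infty$ and applying Fubini's theorem proves (b). ∎

### A.6 Proof of Theorem 4

Let $\Gamma_n=1+\sum_{i\le n}\gamma_i$, and choose $n_k\uparrow\infty$ with $\Gamma_{n_k}\varrho_{n_k}^2\le2^{-8k}$. Let the $X_n$ be i.i.d. on the nonnegative integers, with $\pi_k=4^{-k}/\Gamma_{n_k}$ for $k\ge1$ and the remaining mass at $0$. Take $H=\ell_2$, $\phi(x)=1_x$ and $c(x,y)=2^{-x-1}-\alpha2^{-y-1}$. Then $J_*(x)=2^{-x-1}$, and A1–A3 hold.

By induction, all coordinates of the iterates of (8) are bounded by $1/\kappa$, so $|d_n(\theta_n)|\le2/\kappa$. Coordinate $k$ changes only when state $k$ is visited. Hence

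$$E\max_{n\le n_k}|\theta_n(k)|\le2\kappa^{-1}\pi_k\Gamma_{n_k}=2\kappa^{-1}4^{-k}.$$

By Markov's inequality and the Borel–Cantelli lemma, $|\hat\theta_{n_k}(k)-J_*(k)|\ge2^{-k-2}$ for all large $k$, w.p.1.

Let $w(0)=0$ and $w(k)=s_k2^{-k}\pi_k^{-1/2}$, where the $s_k$ are independent random signs, independent of everything else. Then $w\in L^2(\pi)$. The $k$-th term of $\langle w,\Phi\hat\theta_{n_k}-J_*\rangle$ eventually has modulus at least

$$2^{-3k-2}\Gamma_{n_k}^{-1/2}\ge2^{k-2}\varrho_{n_k}.$$

By symmetry of $s_k$, the whole sum is at least as large in modulus as its $k$-th term with probability at least $1/2$. By Fatou's lemma, this happens infinitely often with probability at least $1/2$. Fubini's theorem then provides a deterministic choice of signs. ∎
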